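# A Quasi-Polynomial Approximation Scheme for Multistage Stochastic Linear Programs with Dependent Data and Bounded Deflection Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision rules make multistage stochastic programs tractable, but in general they can be far from optimal. We show that deflection, the device by which Chen, Sim, Sun and Zhang restore the feasibility of a linear decision rule, supports an approximation scheme. We consider multistage linear programs with deterministic constraint matrix, positive deterministic costs and random right-hand sides. The uncertainties may be arbitrarily dependent and are accessed through a conditional simulator. We assume that deflecting a variable costs at most $\kappa$ times its unit cost, and that a crude bounded rule satisfying the equations is available. We construct a feasible randomized policy whose expected cost is at most $1+\varepsilon$ times the optimum, plus an additive tolerance. For fixed $\kappa$ and $\varepsilon$, the work is quasi-polynomial in the number of variables, the number of periods, and the ratio of the crude bound to the tolerance. For programs with bounded variables we give a second quasi-polynomial scheme that needs no assumption on deflection. It satisfies the equations exactly and, with high probability, all normalized inequalities within $\varepsilon$.

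## 1 Introduction

A multistage stochastic program can be large in three ways: it can have many periods, many state variables, and uncertainties that depend on their whole past. The standard guarantees restrict at least one of these.

- The bounds for sample average approximation (Shapiro and Nemirovski [13]) and dynamic stochastic approximation (Lan and Zhou [11]) are exponential in the number of periods. The approximation scheme of Swamy and Shmoys [16] allows arbitrary dependence but fixes that number.
- The bounds for stochastic dual dynamic programming of Lan [10] and Leclère [12] assume independent periods and are exponential in the state dimension.
- Zhang and Jaillet [17] allow arbitrary dependence and obtain additive error $O(\varepsilon T)$ over $T$ periods with $T\exp(O(\varepsilon^{-2}))$ gradient calls. Their periods are coupled through Lipschitz objective terms rather than through constraints. They also describe concurrent work of Cetin et al. on revenue management and matching.

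Decision rules avoid this growth by restricting the policy. Chen, Sim, Sun and Zhang [3] take a linear rule that satisfies the equations and then *deflect* it, repairing each negative component at a price computed in advance. Further classes of rules appear in Goh and Sim [8] and Bodur and Luedtke [1]. The authors of [3] raise the question of how well a small model can approximate one of exponential size, and they claim no general guarantee.

We show that their deflection prices control the complexity of the unrestricted problem. Consider a program with $n$ nonnegative variables, $T$ periods, positive costs and uncertainty in the right-hand side only. Suppose that we can sample the next observation given any history, and that we know a nonanticipative solution of the equations whose cost-weighted absolute size is at most $R$. Let $\kappa$ be the largest ratio of a deflection price to the corresponding unit cost. Theorem 1 gives a feasible policy of expected cost at most $(1+\varepsilon)Z^*+\eta$, using

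$$\exp\!\big(O(\kappa^2\varepsilon^{-3}\ell^4)\big)\ \text{ operations},\qquad \ell=\ln\frac{2nT\kappa R}{\varepsilon\eta}.$$

Here $Z^*$ is the optimum over all policies, and a simulator call or a small convex quadratic program counts as one operation. We assume no independence, Markov property, mixing or discounting. To our knowledge, no earlier scheme for this class achieves relative accuracy without work exponential in the horizon or the dimension.

Theorem 2 treats programs with bounded variables, under the same access to a simulator and a crude rule. It allows random costs and random inequality coefficients. It dispenses with $\kappa$, but lets each normalized inequality be violated by $\varepsilon$, and by more with small probability.

The main idea is to nest simulations over improvement steps and to make the number of steps polylogarithmic. Nonanticipative changes that preserve the equations are martingales with increments in prescribed subspaces. We show that two layers of sampling find a steepest descent direction in any such space of martingales, up to a logarithmic factor and regardless of how the subspaces are conditioned.

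Several ingredients are borrowed. Evaluating a first-order method recursively along the observed path is the approach of [17]. Turning a weak solver into an approximation scheme is familiar from network flows (Sherman [14, 15], Kelner et al. [9], Zuzic [18]), and our update is of Frank–Wolfe type [6]. The weights in Lemma 1 resemble those of online primal-dual and adaptive gradient methods [2, 4]. The link between adaptive online methods and martingale inequalities is studied by Foster, Rakhlin and Sridharan [5].

Section 2 presents the model. Section 3 develops the scheme, Section 4 treats bounded variables, and Section 5 concludes.

**Notations.** Random data carry a tilde; decisions and other derived random quantities do not. A prime denotes transposition, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. We write $E_t$ for expectation given the history through period $t$, and we set $E_{-1}X=0$. Relations between random variables hold almost surely. All constants in $O(\cdot)$ are absolute.

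## 2 A Multistage Stochastic Programming Model

Random vectors $\tilde\xi_0,\dots,\tilde\xi_T$, with $T\ge1$, are observed in order. Their joint distribution is arbitrary. Variable $i\in\{1,\dots,n\}$ is chosen in period $\tau(i)\in\{0,\dots,T\}$. A random vector $w$ is *nonanticipative* if each $w_i$ is determined by the history through period $\tau(i)$. We study

$$Z^*=\inf\big\{E(f'w):\ Ww=\tilde b,\ \ w\ge0,\ \ w\text{ nonanticipative}\big\}. \tag{1}$$

Here $W$ and $f>0$ are deterministic, and $\tilde b$ is any function of the observations. We may assume that $W$ has independent rows. This is the multiperiod model of [3] with deterministic technology matrices and nonnegative variables. It does not require affine dependence on the uncertainties.

The adjustments still available in period $t$ form the subspace

$$N_t=\{p\in\mathbb R^n:\ Wp=0,\ \ p_i=0\text{ whenever }\tau(i)<t\}.$$

Following [3], the deflection price of variable $i$ is

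$$\bar f_i=\min\{f'p:\ p\in N_{\tau(i)},\ p\ge0,\ p_i=1\}.$$

**Definition 1.** The *deflection ratio* of (1) is $\kappa=\max_i\bar f_i/f_i\ge1$.

The ratio is finite exactly when every variable has semi-complete recourse in the sense of [3]. In that case let $p^i$ attain $\bar f_i$. If $r$ is nonanticipative and $Wr=\tilde b$, then its *deflection* $r+\sum_i r_i^-p^i$ is feasible in (1) and has cost

$$C(r)=f'r+\sum_i\bar f_i\,r_i^- . \tag{2}$$

**Assumption 1 (simulator).** Given any history through period $t-1$, we can draw an independent sample of $\tilde\xi_t$ from its conditional distribution.

**Assumption 2 (reference rule).** We can evaluate a nonanticipative $w^0$ with $Ww^0=\tilde b$, and we know a number $R$ with $\sum_if_i|w^0_i|\le R$.

The reference rule need not be nonnegative or close to optimal. With affine data, bounded support and complete recourse in each period, a linear decision rule will do.

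For an example, take an inventory network with lead times in which stock can be held or backlogged, and each order or shipment has an opposite activity in the same period. The columns of $W$ then come in opposite pairs. Hence $\kappa$ is at most one plus the largest cost ratio within a pair, whatever the size of the network or the horizon. Backlogging all demand gives a reference rule with $R$ polynomial in the size of the model, the largest cost and the largest demand.

We count each of the following as one *operation*: a simulator call, a random choice of an index, an evaluation of the data or of $w^0$, a real arithmetic operation or elementary function, and the solution of a convex quadratic program of size polynomial in $n$.

## 3 Approximation via Nested Forecasts

We first show that a bounded deflection ratio does not make the rules of [3] accurate. We then construct descent directions, analyze the resulting iteration, and deflect its output.

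### 3.1 Deflected linear decision rules

A segregated linear rule is affine in the positive and negative parts of the uncertainties. Linear rules are a special case. The following example uses the classical trace bound for projections in $\ell_1$.

**Proposition 1.** *There are two-stage instances with arbitrarily large $n$, $\kappa=2$ and $Z^*\le1$ in which every deflected segregated linear rule in $\tilde b$ has expected cost at least $\sqrt n/4$.*

**Proof:** Let $H$ be a Hadamard matrix of order $k\ge4$. Put $A=[I,\ H/\sqrt k]$ and $W=[A,\ -A]$, so that $n=4k$, and let all costs be one. Let $\tilde b$ be a uniformly random column of $W$, observed before any decision. Then $Z^*\le1$.

The columns are distinct unit vectors. The unique optimal deflection of a variable therefore raises that variable and its opposite. So $\kappa=2$, and deflection does not change the difference $u$ between the two halves of the decision vector.

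For a segregated rule, $(u(b)-u(-b))/2=Kb$ for a matrix $K$ with $AK=I$. By symmetry the expected cost is at least

$$E\|K\tilde b\|_1=\frac1{2k}\sum_{i,j}|(KA)_{ij}|.$$

The entries of $A'A-I$ have absolute value at most $k^{-1/2}$, while $\operatorname{tr}\big((A'A-I)KA\big)=2k-k=k$. The sum is therefore at least $k^{3/2}$, and the expected cost is at least $\sqrt k/2$. ∎

### 3.2 Descent directions from forecasts

Let $\zeta=(\zeta_0,\dots,\zeta_T)$ be a process with a simulator. An *annotation* of $\zeta$ is a process $(\zeta_t,\gamma_t)$ in which $\gamma_t$ is computed from $\zeta_0,\dots,\zeta_t$, from $\gamma_0,\dots,\gamma_{t-1}$, and from fresh calls to the simulator of $\zeta$. Annotations have two useful properties.

First, given the history of $\zeta$ through period $t$, the values $\gamma_0,\dots,\gamma_t$ are independent of the future of $\zeta$. So $E_tX$ is unchanged for every function $X$ of the path of $\zeta$. We may therefore let $E_t$ and nonanticipativity always refer to the most recently annotated process.

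Second, the annotated process has a simulator of its own: sample $\zeta_t$, then compute $\gamma_t$. If computing $\gamma_t$ takes $M$ calls and operations, the cost of simulation grows by a factor of at most $M+1$. Annotations can thus be nested. They can also be generated online, with the observed $\tilde\xi_t$ in place of a simulated one.

For subspaces $L=(L_0,\dots,L_T)$ of $\mathbb R^n$, let $V(L)$ be the space of bounded random vectors $X$ whose *increments* $E_tX-E_{t-1}X$ lie in $L_t$ for $t=0,\dots,T$. Write $L^\perp=(L_0^\perp,\dots,L_T^\perp)$. Orthogonality of martingale increments gives

$$E(X'Y)=0\qquad\text{for }X\in V(L),\ Y\in V(L^\perp). \tag{3}$$

The definition of $N_t$ gives

$$V(N)=\{X:\ X\text{ bounded and nonanticipative},\ WX=0\}. \tag{4}$$

By (3), every $\delta\in V(L)$ with $\|\delta\|_\infty\le1$ and every $v\in V(L^\perp)$ satisfy $E(\delta'P)\le E\|P-v\|_1$. The next lemma constructs a pair that reverses this inequality, at the cost of a logarithmic factor in the size of $\delta$.

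**Lemma 1.** *Let $P$ be a function of the path of a process with a simulator, with $\|P\|_\infty\le G$. Let $0<\theta\le G$ and $U=(T+1)nG/\theta$. For any subspaces $L$, two successive annotations produce $\delta\in V(L)$ and $v\in V(L^\perp)$ such that*

$$E(\delta'P)\ge E\|P-v\|_1-\theta,\qquad \|\delta\|_\infty\le\alpha,\qquad \|P-v\|_\infty\le7(T+1)^2nG.$$

*Here $\alpha\ge1$ depends only on $U$, and $\alpha=O(\ln U)$. The period-$t$ increments of $\delta$ and $v$ are computed in period $t$, using $U^{O(1)}$ simulator calls, evaluations of $P$ and other operations.*

**Proof:** Put $J=(T+1)nG=U\theta$, and note that $n(T+1)\le U$. Set

$$m=\lceil(34U^2)^2\rceil,\quad s=\frac{\theta}{12n},\quad \Lambda=\log_2(36U^2),\quad \omega=\frac\Lambda2+2\ln(48U^2),\quad \alpha=3(\omega+4).$$

*Step 1: forecasts and weights.* In period $t$, simulate $m$ continuations of the current history, and let $\hat P_t$ be the average of $P$ over them. Then $\hat P_T=P$, and

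$$E|\hat P_{t,i}-E_tP_i|\le G/\sqrt m. \tag{5}$$

Let $\hat P_{-1}=0$ and $\Delta_t=\hat P_t-\hat P_{t-1}$. Starting from weights $S_{-1,i}=s$, let $d_t$ solve

$$\max\Big\{\Delta_t'd-\tfrac12\sum_iS_{t-1,i}\,d_i^2:\ d\in L_t,\ \|d\|_\infty\le1\Big\}.$$

By the optimality conditions, there is a vector $g_t$ such that

- $\Delta_t-g_t\in L_t^\perp$;
- $g_{t,i}=S_{t-1,i}\,d_{t,i}$ if $|d_{t,i}|<1$;
- $g_{t,i}\,d_{t,i}\ge S_{t-1,i}$ if $|d_{t,i}|=1$.

Take the one of least Euclidean norm, and put

$$S_{t,i}=S_{t-1,i}+g_{t,i}\,d_{t,i}.$$

These quantities form the first annotation. Whether or not $|d_{t,i}|=1$, we have

$$S_{t,i}\ge S_{t-1,i}(1+d_{t,i}^2),\qquad g_{t,i}^2\le S_{t,i}(S_{t,i}-S_{t-1,i}). \tag{6}$$

Since $d_t\in L_t$, we have $d_t'g_t=d_t'\Delta_t$, and so

$$\sum_iS_{T,i}=ns+\sum_td_t'\Delta_t\le3J. \tag{7}$$

Combining (6) and (7) with the inequality $x\le\log_2(1+x)$ on $[0,1]$ gives

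$$|g_{t,i}|\le3J,\qquad \sum_td_{t,i}^2\le\log_2(3J/s)\le\Lambda. \tag{8}$$

*Step 2: centering.* In each period $t\ge1$, draw $m$ independent copies of period $t$ of the first annotation, given its history through $t-1$. Let $\bar d_t,\bar g_t,\bar\Delta_t$ be the averages over these copies. For $t=0$ set all three to zero. This is the second annotation. Define

$$X=\sum_t(d_t-\bar d_t),\qquad v=\sum_t\big[(\Delta_t-g_t)-(\bar\Delta_t-\bar g_t)\big].$$

For $t\ge1$, each summand has conditional mean exactly zero. Hence $X\in V(L)$ and $v\in V(L^\perp)$.

Given the history through $t-1$, the average $\bar d_t$ is independent of $P$ and has the same mean as $d_t$. Therefore

$$E\big((d_t-\bar d_t)'P\big)=E\big(d_t'(E_tP-E_{t-1}P)\big).$$

This identity also holds for $t=0$. Write $\Sigma=E\sum_iS_{T,i}$. From (5) and (7),

$$E(X'P)\ge\Sigma-ns-2J/\sqrt m. \tag{9}$$

*Step 3: stopping.* Let $\nu$ be the first period in which a partial sum of $X$ has a component of absolute value greater than $\omega+2$, with $\nu=\infty$ if there is none. Put

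$$\delta=3\sum_{t\le\min\{\nu,T\}}(d_t-\bar d_t).$$

Then $\delta\in V(L)$ and $\|\delta\|_\infty\le\alpha$.

Since $e^{x-x^2}\le1+x\le e^x$ for $x\ge-1/2$, both processes

$$\exp\Big(\sum_{j=1}^t\big[\pm\tfrac12(d_{j,i}-E_{j-1}d_{j,i})-\tfrac14d_{j,i}^2\big]\Big)$$

are supermartingales. By (8) and the maximal inequality, the probability that $\big|\sum_{j=1}^t(d_{j,i}-E_{j-1}d_{j,i})\big|$ ever exceeds $\omega$ is at most

$$2e^{\Lambda/4-\omega/2}=\frac1{24U^2}.$$

By Markov's inequality, $\sum_{j=1}^T|\bar d_{j,i}-E_{j-1}d_{j,i}|$ exceeds one with probability at most $T/\sqrt m$. As $|d_{0,i}|\le1$, a union bound gives

$$\Pr(\nu\le T)\le\frac1{24U}+\frac U{\sqrt m}.$$

The quantity $|(X-\delta/3)'P|$ is at most $2J$ and vanishes unless $\nu\le T$. Together with (9), this yields

$$E(\delta'P)\ge3\Sigma-\frac\theta2-\frac{6J+6JU}{\sqrt m}. \tag{10}$$

*Step 4: the residual.* Because $\sum_t\Delta_t=P$,

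$$P-v=g_0+\sum_{t\ge1}(g_t-\bar g_t+\bar\Delta_t).$$

The stated bound on $\|P-v\|_\infty$ follows from (8) and $\|\bar\Delta_t\|_\infty\le2G\le J$.

Fix a component and suppress its index. By (8), $E|\bar g_t-E_{t-1}g_t|\le3J/\sqrt m$. Also, $\bar\Delta_t$ is the difference of two sample averages that each estimate $E_{t-1}P$ without bias, so $E|\bar\Delta_t|\le2G/\sqrt m$. It remains to bound

$$Y=g_0+\sum_{t\ge1}(g_t-E_{t-1}g_t).$$

We follow the standard proof of Fefferman's martingale inequality; see Garsia [7]. Let $z_t=E_t\operatorname{sign}(Y)-E_{t-1}\operatorname{sign}(Y)$. Then

$$E|Y|=E\sum_tg_tz_t\le\Big(E\sum_t\frac{g_t^2}{S_t}\Big)^{1/2}\Big(E\sum_tS_tz_t^2\Big)^{1/2}.$$

The first sum on the right is at most $S_T$, by (6). For the second, write $S_t=\sum_{j\le t}c_j$, where $c_0=S_0$ and $c_j=S_j-S_{j-1}$ for $j\ge1$. Each $c_j$ is nonnegative and known in period $j$. Moreover $E_j\sum_{t\ge j}z_t^2\le z_j^2+1\le5$. Thus

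$$E\sum_tS_tz_t^2=\sum_jE\Big(c_j\,E_j\sum_{t\ge j}z_t^2\Big)\le5\,ES_T.$$

So $E|Y|\le\sqrt5\,ES_T$. Summing over components,

$$E\|P-v\|_1\le3\Sigma+\frac{3JU+2J}{\sqrt m}. \tag{11}$$

The error terms in (10) and (11) total at most $\theta/2+17JU/\sqrt m\le\theta$. Finally, each period uses $O(m^2T)$ calls to the given simulator and $U^{O(1)}$ other work. ∎

### 3.3 The descent iteration

Let $c$ be a bounded random vector. Let $a_1(y),\dots,a_q(y)$ be affine functions with bounded random coefficients whose gradients have $\ell_1$ norm at most one. Choose numbers

$$B>0,\qquad G\ge\operatorname{ess\,sup}\|c\|_\infty+qB,\qquad 0<\theta\le B/2,\qquad D\ge1,\qquad 0<\sigma\le D.$$

Let $U$ and $\alpha$ be as in Lemma 1, so that $U\ge\max\{4,q\}$. Define

$$\lambda=\frac{\ln U}{\sigma},\qquad \beta=\frac{\sigma}{4\lambda D^2\alpha^2}\le1,\qquad \Phi(u)=\frac B\lambda\ln(1+e^{\lambda u}).$$

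The function $\Phi$ is convex and increasing, with derivative $\phi(u)=B/(1+e^{-\lambda u})$. We have

$$\Phi(u)\ge Bu^+,\qquad qBe^{-\lambda\sigma}\le\theta,\qquad q\Phi(-\sigma)\le\theta\sigma. \tag{12}$$

Put

$$F(y)=c'y+\sum_j\Phi(a_j(y)),\qquad \mu(y)=\sum_j\phi(a_j(y)).$$

Then $\|\nabla F\|_\infty\le G$.

Fix subspaces $L$ and a bounded random starting point $y^0$. In step $k$, apply Lemma 1 to $P^k=\nabla F(y^k)$ on the current annotated process. This gives $\delta^k$ and $v^k$. Set

$$y^{k+1}=(1-\beta)y^k+\beta(y^0-D\delta^k). \tag{13}$$

We record the increments of $y^{k+1}-y^0$ in the annotation, so the next gradient can be evaluated directly from an annotated path. Each step multiplies the cost of simulation by $U^{O(1)}$.

**Lemma 2.** *For every $k$ we have $y^k-y^0\in V(L)$ and*

$$EF(y^{k+1})\le EF(y^k)-\beta\,E\Big[(P^k)'(y^k-y^0)+D\|P^k-v^k\|_1-\sigma\mu(y^k)\Big]+\beta D\theta .$$

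**Proof:** By induction, $y^k-y^0$ lies in $V(L)$ and has maximum norm at most $D\alpha$. Hence in one step each $a_j$ changes by an amount $h$ with $|h|\le2\beta D\alpha\le1/\lambda$.

The derivative of $\phi$ lies between $0$ and $\lambda\phi$. For such $h$, therefore,

$$\Phi(u+h)-\Phi(u)-\phi(u)h\le\phi(u)\,\frac{e^{\lambda|h|}-1-\lambda|h|}{\lambda}\le\lambda h^2\phi(u)\le\beta\sigma\phi(u).$$

It follows that

$$F(y^{k+1})\le F(y^k)-\beta(P^k)'(y^k-y^0+D\delta^k)+\beta\sigma\mu(y^k).$$

Take expectations and apply Lemma 1. ∎

### 3.4 The approximation scheme

We return to (1), under Assumptions 1 and 2 and with $\kappa<\infty$. Rescaling the variables, we may assume that every $f_i=1$. Then $\|w^0\|_1\le R$. The deflected cost $C$ in (2) is $\kappa$-Lipschitz in the $\ell_1$ norm and equals that norm on nonnegative vectors.

We first show that it suffices to compete with bounded policies.

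**Lemma 3.** *Let $0<\sigma\le1$, and let $w$ be feasible in (1) with finite expected cost. There is a feasible $w^*$ with $\|w^*\|_1\le4\kappa R/\sigma$ and $E\|w^*\|_1\le(1+\sigma)E\|w\|_1$.*

**Proof:** Let $H=2\kappa R/\sigma$, $M_t=E_tw$ and $M^0_t=E_tw^0$. Let $\nu$ be the first period with $\|M_\nu\|_1>H$. If there is none, put $\nu=\infty$ and $r=w$. Otherwise put

$$r=M_{\nu-1}+w^0-M^0_{\nu-1}.$$

Since $WM_t=WM_t^0$, we have $Wr=\tilde b$. On the event $\nu>\tau(i)$ we have $r_i=w_i$. On its complement, $r_i$ is determined by period $\tau(i)$. So $r$ is nonanticipative. Let $w^*$ be its deflection.

If $\nu=\infty$, the cost of $w^*$ is $\|w\|_1\le H$. If $\nu\le T$, then $M_{\nu-1}\ge0$ gives

$$C(r)\le\|M_{\nu-1}\|_1+2\kappa R\le(1+\sigma)H.$$

Finally, $w\ge0$ implies

$$E(\|w\|_1;\ \nu\le T)=E(\|M_\nu\|_1;\ \nu\le T)\ge H\Pr(\nu\le T).$$

Both claims follow. ∎

**Theorem 1.** *Suppose that (1) satisfies Assumptions 1 and 2 and has finite deflection ratio $\kappa$. Let $0<\varepsilon\le1$, $0<\eta\le R$ and $\ell=\ln\big(2nT\kappa R/(\varepsilon\eta)\big)$. There is a randomized nonanticipative policy $w$ that is feasible almost surely and satisfies*

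$$E(f'w)\le(1+\varepsilon)Z^*+\eta .$$

*It can be executed online with $\exp\big(O(\kappa^2\varepsilon^{-3}\ell^4)\big)$ operations in total.*

**Proof:** We run (13) in the space of dual prices. Take

$$L=N^\perp,\qquad y^0=0,\qquad c=-w^0,\qquad q=n,\qquad a_i(y)=y_i-1,$$

$$\sigma=\frac\varepsilon8,\qquad D=\kappa,\qquad B=\frac{8\kappa R}\sigma,\qquad G=R+nB,\qquad \theta=\frac\eta{4\kappa},\qquad K=\Big\lceil\frac1{\beta\sigma}\Big\rceil .$$

The policy draws $k$ uniformly from $\{0,\dots,K-1\}$ and uses the deflection of

$$r^k=w^0+v^k .$$

*Feasibility and work.* We have $v^k\in V(N)$. By (4), $r^k$ is nonanticipative and $Wr^k=\tilde b$. Its $i$th component is available in period $\tau(i)$, because later increments of $v^k$ vanish in that component. Its deflection is therefore feasible, whatever the sampling errors.

Since $\ln U=O(\ell)$, we have $K=O(\kappa^2\varepsilon^{-3}\ell^3)$. The total work is $U^{O(K)}$, as claimed.

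*Cost of one iterate.* Define $x^k_i=\phi(y^k_i-1)>0$. Then $P^k=x^k-w^0$ and $\mu(y^k)=\|x^k\|_1$. Since $r^k=x^k-(P^k-v^k)$,

$$C(r^k)\le\mu(y^k)+\kappa\|P^k-v^k\|_1 . \tag{14}$$

*Comparison with an arbitrary policy.* Take any feasible policy of finite expected cost $z$, and let $w^*$ be given by Lemma 3. Then $0\le w^*_i\le B/2$, and $z^*:=E\|w^*\|_1\le(1+\sigma)z$. We have $w^*-w^0\in V(N)$ and $y^k\in V(N^\perp)$. By (3),

$$E\big((w^0)'y^k\big)=E\big((w^*)'y^k\big). \tag{15}$$

For every real $u$,

$$(\phi(u)-w_i^*)\,u\ge-\sigma\phi(u)-Be^{-\lambda\sigma}. \tag{16}$$

To see this, consider three cases.

- If $u\ge0$, then $\phi(u)\ge B/2\ge w_i^*$, so the left side is nonnegative.
- If $-\sigma\le u<0$, the left side is at least $-\sigma\phi(u)$.
- If $u<-\sigma$, the left side is at least $-B|u|e^{-\lambda|u|}\ge-B\sigma e^{-\lambda\sigma}$, because $\lambda\sigma\ge1$.

Apply (16) with $u=y^k_i-1$ and sum over $i$. Using (12) and (15), we obtain

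$$E\big((P^k)'y^k\big)=E\big((x^k-w^*)'y^k\big)\ge(1-\sigma)E\mu(y^k)-z^*-\theta .$$

Lemma 2 and (14) now give

$$(1-2\sigma)\,EC(r^k)\le z^*+(\kappa+1)\theta+\frac{EF(y^k)-EF(y^{k+1})}\beta . \tag{17}$$

By (12), $F(0)\le\theta$. Also $\Phi(u)\ge Bu^+\ge w_i^*u$, so (15) gives $EF(y^K)\ge-z^*$. Average (17) over $k$ and use $\beta K\ge1/\sigma$:

$$\frac1K\sum_{k<K}EC(r^k)\le\frac{(1+\sigma)z^*+3\kappa\theta}{1-2\sigma}\le\frac{(1+\sigma)^2}{1-2\sigma}\,z+\eta\le(1+\varepsilon)z+\eta .$$

The construction does not depend on the comparison policy, so we may let $z$ decrease to $Z^*$. ∎

**Remark 1.** If a lower bound $Z^*\ge R/M$ is known, with $M\ge1$, the choice $\eta=\varepsilon R/M$ gives the purely multiplicative guarantee $(1+2\varepsilon)Z^*$. For fixed $\varepsilon$, the work remains quasi-polynomial in $nT$ when $M$ is quasi-polynomial and $\kappa$ is polylogarithmic.

**Remark 2.** Randomization gives the policy no advantage over those in (1). Averaging it over its internal samples yields an ordinary feasible policy with the same expected cost.

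## 4 Problems with Bounded Variables

Hard capacities can make deflection impossible. In that case we run the same iteration on the decisions themselves. Consider

$$Z_B=\inf\big\{E(\tilde c'w):\ Ww=\tilde b,\ \ \tilde Aw\le\tilde h,\ \ w\text{ nonanticipative}\big\}. \tag{18}$$

The matrix $W$ is deterministic, while $\tilde c,\tilde b,\tilde A,\tilde h$ are bounded functions of the observations. There are $q$ inequalities. We assume that they include the bounds $\pm w_i\le1$, and that every row $\tilde A_j$ has $\ell_1$ norm at most one. Any program with bounded variables and data can be scaled in this way, and violations below are measured in these units. No normalization is imposed on $W$.

**Theorem 2.** *Suppose that (18) is feasible and Assumption 1 holds. Suppose that we can evaluate a nonanticipative $w^0$ with $Ww^0=\tilde b$, and that $\|w^0\|_\infty\le R$ and $\|\tilde c\|_\infty\le R$ for a known $R\ge1$. Let $\varepsilon,\eta,\pi\in(0,1]$ and $\ell=\ln\big(2qTR/(\varepsilon\eta\pi)\big)$. There is a randomized nonanticipative policy $w$ with*

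$$Ww=\tilde b,\qquad E(\tilde c'w)\le Z_B+\eta,\qquad \Pr\big(\tilde A_jw\le\tilde h_j+\varepsilon\ \text{ for all }j\big)\ge1-\pi .$$

*It can be executed online with $\exp\big(O(\ell^{11}+\varepsilon^{-2}\ell^5)\big)$ operations in total.*

The proof first shrinks the reference rule and then optimizes the cost. Both parts use the next lemma, in which

$$\operatorname{ex}(y,\rho)=E\sum_i(|y_i|-\rho)^+ .$$

**Lemma 4.** *In Section 3.3 take $L=N$, and let $y^0$ be nonanticipative with $Wy^0=\tilde b$. Suppose that a nonanticipative $w^*$ satisfies $Ww^*=\tilde b$, $\|w^*\|_\infty\le1$ and $a_j(w^*)\le-2\sigma$ for all $j$. For $K=\lceil(\ln U)/\beta\rceil$, the iterate $y^K$ is bounded and nonanticipative, satisfies $Wy^K=\tilde b$, and has*

$$EF(y^K)\le E(c'w^*)+3D\theta+8(T+1)^2nG\,\operatorname{ex}(y^0,D-1).$$

**Proof:** The first claims follow from Lemma 2 and (4). Write $z=E(c'w^*)$, $e=\operatorname{ex}(y^0,D-1)$ and $Q=7(T+1)^2nG$.

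We have $y^0-w^*\in V(N)$ and

$$|y^0_i-w^*_i|\le D+\big(|y_i^0|-(D-1)\big)^+ .$$

By (3) and Lemma 1,

$$E\big((P^k)'(y^0-w^*)\big)=E\big((P^k-v^k)'(y^0-w^*)\big)\le D\,E\|P^k-v^k\|_1+Qe .$$

By convexity of $\Phi$ and (12),

$$\begin{aligned}(P^k)'(y^k-w^*)-\sigma\mu(y^k)&=c'(y^k-w^*)+\sum_j\phi(a_j(y^k))\big(a_j(y^k)-a_j(w^*)-\sigma\big)\\&\ge F(y^k)-c'w^*-q\Phi(-\sigma)\\&\ge F(y^k)-c'w^*-D\theta .\end{aligned}$$

Put $z_1=z+2D\theta+Qe$. Substituting these two estimates in Lemma 2 gives

$$EF(y^{k+1})-z_1\le(1-\beta)\big(EF(y^k)-z_1\big).$$

The function $F$ is $G$-Lipschitz in the $\ell_1$ norm, and $F(w^*)\le c'w^*+D\theta$. Hence $EF(y^0)-z_1\le G(nD+e)$. Since $(1-\beta)^K\le1/U$, we obtain $EF(y^K)\le z_1+D\theta+Ge$, which implies the claim. ∎

**Proof of Theorem 2:** Let $w^*$ be any feasible policy for (18).

*Shrinking the reference rule.* For $\rho\ge4$ and $0<\theta_0\le1/2$, apply Lemma 4 with

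$$c=0,\qquad B=1,\qquad G=2n,\qquad \theta=\theta_0,\qquad \sigma=\rho/8,\qquad D=\rho+1,$$

and with the $2n$ functions $\pm y_i-1-2\sigma$. Since $1+2\sigma\le\rho/2$, the first inequality in (12) gives

$$\operatorname{ex}(y^K,\rho/2)\le4\rho\theta_0+\Gamma_0\operatorname{ex}(y^0,\rho),\qquad \Gamma_0=16(T+1)^2n^2 .$$

Let $I=\lceil\log_2R\rceil$ and $\rho_0=2^{I+1}$, so that $\operatorname{ex}(w^0,\rho_0)=0$. Starting from $w^0$, perform $I$ such runs, halving $\rho$ each time. We obtain a bounded nonanticipative $\hat y$ with

$$W\hat y=\tilde b,\qquad \operatorname{ex}(\hat y,2)\le4\rho_0\Gamma_0^I\theta_0 .$$

*Optimizing the cost.* Apply Lemma 4 once more, starting from $\hat y$, with

$$c=\tilde c,\qquad a_j(y)=\tilde A_jy-\tilde h_j-2\sigma,$$

$$\sigma=\frac\varepsilon3,\qquad D=3,\qquad B=\frac{5nR}{\sigma\pi},\qquad G=R+qB,\qquad \theta=\frac\eta{18}.$$

Let $\Gamma=8(T+1)^2nG$ for this $G$, and use $\theta_0=\eta/(8\rho_0\Gamma_0^I\Gamma)$ in the earlier runs. Let $w$ be the output, and put $X=\sum_ja_j(w)^+$. Then

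$$E(\tilde c'w)+B\,EX\le EF(w)\le E(\tilde c'w^*)+\eta . \tag{19}$$

The construction does not depend on $w^*$, so this proves the cost bound.

The inequalities include $\pm w_i\le1$, so $\|w\|_1\le2n+X$. Also $E(\tilde c'w^*)\le nR$. Hence (19) gives $(B-R)\,EX\le4nR$, and so $EX\le\sigma\pi$. By Markov's inequality, $X\le\sigma$ with probability at least $1-\pi$. On that event no inequality is violated by more than $3\sigma=\varepsilon$.

*Work.* There are $O(\ell)$ shrinking runs. Each has $\ln U=O(\ell^2)$ and $K=O(\ln^4U)=O(\ell^8)$. Together they multiply the cost of simulation by $\exp(O(\ell^{11}))$. The last run has $\ln U=O(\ell)$ and $K=O(\varepsilon^{-2}\ell^4)$, and contributes a factor $\exp(O(\varepsilon^{-2}\ell^5))$. ∎

## 5 Conclusions

Deflection prices were introduced to repair linear decision rules. We have shown that they also bound the work needed to approach the best unrestricted policy. Given a conditional simulator and a reference rule of moderate size, model (1) with bounded deflection ratio admits a quasi-polynomial approximation scheme, for any horizon, state dimension and dependence among the uncertainties. With bounded variables, a small relaxation of the inequalities can take the place of deflection.

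These are complexity results. The exponents are large, and we make no claim about practical performance. The schemes also need a simulator, which is more information than the moments used in [3]. We have proved no matching lower bound, and we do not know whether polynomial work suffices for fixed $\kappa$ and $\varepsilon$.

## References

[1] M. Bodur and J. Luedtke. Two-stage linear decision rules for multi-stage stochastic programming. arXiv:1701.04102.

[2] N. Buchbinder and J. Naor. The design of competitive online algorithms via a primal-dual approach. *Foundations and Trends in Theoretical Computer Science* 3, 2009.

[3] X. Chen, M. Sim, P. Sun and J. Zhang. A linear decision-based approximation approach to stochastic programming. *Operations Research* 56, 2008.

[4] J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research* 12, 2011.

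[5] D. Foster, A. Rakhlin and K. Sridharan. ZigZag: A new approach to adaptive online learning. arXiv:1704.04010.

[6] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3, 1956.

[7] A. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress.* Benjamin, 1973.

[8] J. Goh and M. Sim. Distributionally robust optimization and its tractable approximations. *Operations Research* 58, 2010.

[9] J. Kelner, Y. T. Lee, L. Orecchia and A. Sidford. An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. *SODA*, 2014.

[10] G. Lan. Complexity of stochastic dual dynamic programming. arXiv:1912.07702.

[11] G. Lan and Z. Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. arXiv:1707.03324.

[12] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

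[13] A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, Springer, 2005.

[14] J. Sherman. Nearly maximum flows in nearly linear time. *FOCS*, 2013.

[15] J. Sherman. Generalized preconditioning and undirected minimum-cost flow. *SODA*, 2017.

[16] C. Swamy and D. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM Journal on Computing* 41, 2012.

[17] J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

[18] G. Zuzic. A simple boosting framework for transshipment. *ESA*, 2023.
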